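# How far below 3? The multilevel facility location problem under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the metric facility location problem with $n$ levels and $N$ points, and algorithms whose running time is polynomial in $N$ with an exponent independent of $n$. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we show that the best guarantee of such algorithms is $3-n^{-1+o(1)}$. The lower bound holds even in time $O(N^{\log n})$, and even if the opening cost may be exceeded by any factor depending only on $n$. Unconditionally, we give a randomized algorithm with guarantee $3-\Omega(\log n/n)$ and a fixed exponent. With exponent $O(\sqrt n)$ it reaches $3-\Omega(1/\sqrt n)$. Under Gap-ETH, an exponent that grows with the number of levels therefore buys a strictly better guarantee.

*Key words:* facility location, approximation algorithms, hardness of approximation

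## 1 Introduction

In the metric *multilevel facility location problem* (MFLP), a set $D$ of demand points and a set $F=V_1\cup\dots\cup V_n$ of facilities on $n$ levels lie in a metric space with distances $c_{ij}$. Opening facility $i$ costs $f_i$. Every demand point $k$ must be assigned to a path $(i_1,\dots,i_n)\in V_1\times\dots\times V_n$ of open facilities, at transportation cost $c_{ki_1}+c_{i_1i_2}+\dots+c_{i_{n-1}i_n}$. The sum of the opening and transportation costs is to be minimized.

We write $N=|D|+|F|$, and $h(n)$ stands for an unspecified function of $n$ alone. A *$(\gamma,\beta)$-approximation algorithm* returns a solution of cost at most $\gamma$ times the opening cost plus $\beta$ times the transportation cost of any feasible solution. The case $\gamma=\beta$ is an ordinary $\beta$-approximation. For randomized algorithms we use the expected cost.

For $n=1$, Guha and Khuller [11] proved hardness within 1.463, and algorithms have recently reached this threshold (see [12]). For arbitrary $n$, Aardal, Chudak and Shmoys [1] obtained the factor 3 from a linear program with a variable for each path. Gabor and van Ommeren [9] obtained the same factor from a program of size polynomial in both $N$ and $n$. They asked whether it could lead to a guarantee below 3.

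Better guarantees are known for fixed $n$. Zhang [19] gave 1.77 for $n=2$. Byrka and Rybicki [5] and Byrka, Li and Rybicki [4] went below 3 for every $n$, with factors that tend to 3. However, they return to programs of size $N^{\Theta(n)}$, the dependence that [9] had removed. The strongest published lower bounds we know of are 1.539 for $n=2$ and 1.61 for large $n$, due to Krishnaswamy and Sviridenko [13]. They do not say whether the exponent has to grow with $n$.

Our first and main result is that it does. Assume randomized Gap-ETH, fix $\varepsilon>0$ and let $n$ be large enough. Then no algorithm with running time $O(N^{\log n})$ is a $(\gamma,\,3-n^{-1+\varepsilon})$-approximation on $n$ levels, for any constant $\gamma$ (Theorem 7). This covers every way of rounding the program of [9] in time $h(n)N^{O(1)}$.

Our second result is a randomized algorithm that trades time for quality (Theorem 10). For large $n$, its guarantee is $3-\Omega(\log n/n)$ in time $h(n)N^{O(1)}$, and $3-\Omega(1/\sqrt n)$ in time $h(n)N^{O(\sqrt n)}$. The first bound shows that the exponent $-1$ in Theorem 7 is exact. The second lies beyond what Theorem 7 allows for a fixed exponent.

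Without the triangle inequality, the MFLP is a layered directed Steiner tree problem. Recent papers [21–23] rule out polylogarithmic approximations for directed Steiner tree in polynomial time, under exponential-time hypotheses. They are the closest work in spirit, although we do not use their results. The metric case has an additional difficulty. A demand point can travel through another demand point without exceeding the factor 3, and can thus exchange its covering requirement for an easier one. Section 3 is built to control this exchange.

Several ingredients come from earlier work. Lemma 2 is an algebraic gadget of the type of Zosin and Khuller [20] (see also [14]), and we claim no priority for such gadgets in the non-metric setting. Lemma 1 combines dispersers as used in [6], the idea of few free bits [3], and Newman's sampling argument [16]. The algorithm builds on the replacement of trees by paths [2, 8] and on rounding in trees [5, 10, 18].

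Section 2 develops the consistency tests, and Section 3 uses them to prove the lower bound. Section 4 gives the algorithm, and Section 5 lists the remaining questions.

## 2 On consistency tests and their sketches

We use the following hypothesis [7, 15], in its randomized form [6].

**Gap-ETH.** *There are constants $\delta,\eta>0$ with the following property. Call a 3-CNF formula* far *if every assignment violates at least a fraction $\eta$ of its clauses. No bounded-error randomized algorithm distinguishes satisfiable from far formulas with $M$ variables and $O(M)$ clauses in time $O(2^{\delta M})$.*

A *projection game* is a bipartite multigraph in which every vertex has a set of labels, and every edge has a map from the labels of its left end to those of its right end. Its value is the largest fraction of edges whose maps are respected by one labelling. Its $s$-fold repetition has $s$-tuples as vertices, edges and labels. Rao [17] proved that if the value is at most $1-\alpha$, then the repetition has value at most $e^{-c\alpha^2s}$, for an absolute constant $c>0$.

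In Sections 2 and 3, $n=2^\lambda$ is a large constant and $\varphi$ is a formula in which $M$ variables occur. The number $M$ is large compared with all other parameters. Constants in $O(\cdot)$ do not depend on $n$, while those in $O_n(\cdot)$ may depend on everything except $\varphi$.

A *test system* consists of:

- a set $A_j$ of *shares* for each *player* $j=1,\dots,n$;
- a list $U$ of *questions* and a set of $P$ *patterns*;
- a rule that says whether a share *accepts* a pair $(u,\sigma)$ of a question and a pattern.

We need systems whose error is much smaller than $1/P$, whichever few players take part.

**Lemma 1** *For every integer $e$ with $2\le e\le n$ there is an integer $R=\lambda^{O(\log e)}$, independent of $\varphi$, with the following property. Suppose $R\le n$, and let $P=2^\nu$, where $\nu$ is a positive multiple of $2\cdot n!$. In randomized time $2^{O(M/\lambda^3)}$ one can build a test system with $P$ patterns, $|A_j|\le 2^{O(M/\lambda^3)}$ and $|U|=6RP^eM$, such that:*

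*a) If $\varphi$ is satisfiable, there are shares $a_j^*\in A_j$ such that for every $u\in U$ some pair $(u,\sigma)$ is accepted by all of them.*

*b) If $\varphi$ is far, the following holds with probability tending to 1 as $M$ grows. For any shares of any $R$ distinct players, at most a fraction $2P^{-e}$ of the questions $u$ have a pattern $\sigma$ such that all these shares accept $(u,\sigma)$.*

**Proof.** Split the variables into $\kappa=\lambda^5$ blocks of size at most $\lceil M/\kappa\rceil$. Classify the clauses by the triple of blocks containing their variables. Cut the classes into at most $2\kappa^3$ groups in total, each holding at most a fraction $2/\kappa^3$ of the clauses.

Join each group to its three blocks, allowing parallel edges. A label of a block is an assignment to it. A label of a group is an assignment to its blocks that satisfies its clauses. If a group has no label, then $\varphi$ is recognized as unsatisfiable, so we disregard this case.

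This is a projection game with at most $6\kappa^3$ edges. It has value 1 if $\varphi$ is satisfiable. If $\varphi$ is far, every labelling of the blocks violates clauses in at least $\eta\kappa^3/2$ groups, so the value is at most $1-\eta/12$. Repeat the game $s=O(\log e)$ times, so that in the far case its value is below $1/(64(e+1)^2)$. Let $E$ be the new edge set and put $R=(6\kappa^3)^s\ge|E|$.

Give each player $\lambda+2$ edges, so that any $R$ players together own more than half of $E$. A random choice fails with probability at most $n^R2^{|E|}2^{-(\lambda+2)R}<1$, so exhaustive search finds a valid choice. A share assigns to each edge of its player a pair of labels that satisfies the edge. It has at most $3s(\lambda+2)\lceil M/\kappa\rceil=O(M/\lambda^3)$ bits.

Put $\nu_v=\nu\deg(v)/(2|E|)$ for each vertex $v$. These are integers with sum $\nu$. A pattern is a family of strings $\sigma_v\in\{0,1\}^{\nu_v}$. A random question is a family of independent, uniformly random functions $u_v$ from the labels of $v$ to $\{0,1\}^{\nu_v}$. A share accepts $(u,\sigma)$ if every label that it gives to a vertex $v$ is mapped to $\sigma_v$ by $u_v$. Let $U$ consist of $6RP^eM$ independent random questions.

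a) Take all shares from one satisfying labelling, and let $\sigma_v$ be the image of the label of $v$.

b) Fix $R$ players and their shares. Let $L_v$ be the set of labels that they give to $v$, and let $\bar L$ be the average of $|L_v|+|L_{v'}|$ over the edges $vv'$.

Suppose that $\bar L<2(e+1)$. By Markov's inequality, at least a quarter of all edges are owned by these players and also have $|L_v|+|L_{v'}|\le8(e+1)$. Choosing a random label from each nonempty $L_v$ satisfies each such edge with probability at least $1/(16(e+1)^2)$. This contradicts the bound on the value.

Hence $\bar L\ge 2(e+1)$. A commonly accepted pattern exists only if every $u_v$ is constant on $L_v$. This has probability at most
$$\prod_v2^{-\nu_v(|L_v|-1)}=P^{1-\bar L/2}\le P^{-e}.$$
By the Chernoff bound, the fraction of such questions in $U$ exceeds $2P^{-e}$ with probability at most $\exp(-2RM)$. There are at most $(n2^M)^R$ choices of players and shares, so a union bound finishes the proof. ■

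A facility will have room for only a few shares. The others are represented by much shorter sketches.

Put $q=P^{e+1}$, $t=P^{e+3}$ and $X=\mathbb Z_q^t$. There are at most $P^{e+2}M$ pairs $(u,\sigma)$. Assign them to distinct cells of an array with $\lceil M/P\rceil$ rows and $t$ columns. For a share $a$, let $K_a$ be the matrix with 1 in the cells of the pairs that $a$ accepts and 0 elsewhere.

A *sketch* is a pair $(x,y)\in X\times\mathbb Z_q^{\lceil M/P\rceil}$, and $x$ is its *tag*. It is a *sketch of $a$* if $y=K_ax$. If $(u,\sigma)$ lies in row $\alpha$ and column $\beta$, the *digit* $\mathrm{dig}_{u,\sigma}(x,y)\in X$ is obtained from $x$ by replacing $x_\beta$ with $y_\alpha$.

**Lemma 2** *a) If $a$ accepts $(u,\sigma)$, then $\mathrm{dig}_{u,\sigma}$ maps the sketches of $a$ bijectively onto $X$.*

*b) Otherwise it maps them to a set of size at most $|X|/q$.*

*c) A digit agrees with the tag outside one coordinate, which depends only on $(u,\sigma)$.*

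**Proof.** In case a), $y_\alpha$ equals $x_\beta$ plus a function of the other coordinates, so $x$ can be recovered from the digit. In case b), the digit does not depend on $x_\beta$. Part c) follows from the definition. ■

## 3 A lower bound for MFLP

In this section the levels are numbered $0,\dots,n-1$, and the demand points form level $-1$. Consecutive levels will be joined by edges of length 1. A path can then cost less than $3n$ only if some layers of edges are crossed just once. Each such layer commits the solution to a share, and the demand points test these shares against each other.

The tests come in rounds. Later rounds act on shorter ranges of levels, and their error is small enough to outweigh whatever a solution gains by evading earlier rounds.

**Parameters.** Fix $0<\varepsilon<1$ and $\gamma\ge1$, and put $T=\lceil4/\varepsilon\rceil$. Constants in $O(\cdot)$ may depend on $T$. For the rounds $i=1,\dots,T-1$, define successively
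$$e_i=T\lambda+2+12\lambda\sum_{i'<i}B_{i'}e_{i'},\tag{1}$$
the number $R_i$ that Lemma 1 gives for $e_i$, and the least power of two $B_i\ge R_i^T$. By induction, $\log B_i=O((\log\lambda)^{i+1})$. Hence $e_i$, $R_i$ and $B_i$ are all $n^{o(1)}$.

Let $\ell_0=n$, and let $\ell_i$ be the largest power of $B_i$ not exceeding $n^{1-i/T}$. For large $n$ we have $\ell_0>\ell_1>\dots>\ell_{T-1}$.

Choose one value $P\ge9\gamma n^3$ of the form required in Lemma 1. Build a test system for each round, with this $P$ and with $e=e_i$. Denote its objects by $U_i,q_i,t_i,X_i$.

**Tests.** A *dyadic interval* is a set of levels of the form $\{a2^s,\dots,(a+1)2^s-1\}$. For $s\ge1$, its *midpoint* is the least element of its upper half. Each $j\in\{1,\dots,n-1\}$ is the midpoint of exactly one dyadic interval $I_j$. An *$i$-zone* is a dyadic interval of length $\ell_i$.

A *test of round $i$* is a dyadic interval $w$ that does not contain 0 and has length $B_i^s\le\ell_i$ for some $s\ge1$. Tests of different rounds are regarded as distinct. The least element $b_w$ of $w$ satisfies $b_w\ge|w|$.

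We divide $w$ into $B_i$ equal intervals, its *parts*. The *players of $w$* are the least elements of all parts except the first. Within one round, each $j$ is a player of at most one test, and each level lies in at most $\lambda$ tests.

A *challenge* for $w$ consists of a question $u\in U_i$ and an element $d_j\in X_i$ for each player $j$ of $w$. It *fits* sketches $(g_j)$ if there is one pattern $\sigma$ with $d_j=\mathrm{dig}_{u,\sigma}(g_j)$ for all these $j$.

**The instance.** There is one demand point for every way of choosing a challenge for each test. A facility on level $l$ is a record of the following items, where $(w,j)$ ranges over the tests and their players:

- a challenge for each test $w$ with $b_w>l$;
- a sketch for each $(w,j)$ with $j>l$;
- a share of player $j$ for each $(w,j)$ with $l\in I_j$.

Each item comes from the test system of the round of $w$. Every challenge in the record must fit the sketches of its test. Whenever the record holds both a sketch and a share for $(w,j)$, the former must be a sketch of the latter. All records satisfying these two conditions are facilities.

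Join two points on consecutive levels by an edge of length 1 if they agree on all items that both hold. The metric is the graph distance, truncated at $3n$.

Let $\mu_l$ be the number of ways to choose a challenge for each test with $b_w>l$, together with a tag for each $(w,j)$ with $l\in w$ and $j>l$. A facility on level $l$ costs $|D|/(\gamma n\mu_l)$.

**Lemma 3** *a) The instance has size $2^{O(M/\lambda^2)}$ and can be built within such a time bound.*

*b) If $\varphi$ is satisfiable, some solution has opening cost at most $|D|/\gamma$ and transportation cost at most $n|D|$.*

**Proof.** a) A facility holds at most $T\lambda$ shares, which take $O(M/\lambda^2)$ bits. It holds at most $Tn$ sketches, each with a second component of at most $\lceil M/P\rceil(n+1)\log P$ bits. Since $\log P\ge 2\cdot n!$, these components take at most $M/\lambda^2$ bits in total. Tags and challenges take $O_n(\log M)$ bits. All conditions can be checked by enumeration.

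b) Use the shares of Lemma 1a everywhere. Given a demand point and a test, take a pattern that all these shares accept together with the question in its challenge. By Lemma 2a, there are unique sketches of these shares that have the required digits. The challenges, sketches and shares so obtained define one facility on each level, and these facilities form a path of length $n$.

The facility on level $l$ is determined by the data counted by $\mu_l$. Hence at most $\mu_l$ facilities are opened on that level. ■

Now consider an arbitrary solution. By rerouting along shortest paths with fixed tie-breaking, we may assume that all paths through a facility continue to the same next facility. Call a demand point *short* if its transportation cost is less than $3n-2n^{3/T}-4$.

The path of a short demand point $k$ expands to a walk of the same length in the graph. The edges between two consecutive levels form a *layer*, and the walk crosses each of the $n$ layers an odd number of times. A level $l\ge0$ is *tight* if the layer between $l$ and $l+1$ is crossed once. The walk is at levels at most $l$ before that crossing, and at levels above $l$ after it.

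The visits to demand points cut the walk into *excursions*, each leading from a demand point to a demand point, and a *final part*. The peak of an excursion is the highest level that it reaches. Let $p_1\ge p_2$ be the peaks of the two highest excursions, with value $-1$ where no such excursion exists.

**Lemma 4** *If $k$ is short, there are a round $i$, a test $w$ of round $i$, and tight levels $l_0<\dots<l_{R_i}$ in distinct parts of $w$, such that $l_0>2p_2$ and the $i$-zone containing $w$ lies entirely above $p_1$.*

**Proof.** Let $p=\max(p_1,0)$, and let $Z$ be the set of tight levels that exceed both $p$ and $2p_2$. All tight levels are at least $p$. Hence at most $p_2+1$ of them are at most $2p_2$, and at most $p_2+2$ of them lie outside $Z$.

The lowest $p_2+1$ layers are each crossed at least five times. The layer next to the demand points may be crossed only once. The length of the walk is therefore at least $3n-2|Z|-4$, which gives $|Z|>n^{3/T}$.

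Suppose that the conclusion fails. In an $i$-zone above $p$, every test of round $i$ then has at most $R_i$ parts that meet $Z$. Such a zone contains at most
$$R_i^{\log_{B_i}\ell_i}\le\ell_i^{1/T}\le n^{1/T}$$
levels of $Z$.

At most $n^{1/T}$ levels lie in the $(T-1)$-zone of $p$. Every other level above $p$ lies, for some $i\ge1$, in an $i$-zone that is above $p$ and inside the $(i-1)$-zone of $p$. For each $i$ there are at most $\ell_{i-1}/\ell_i\le B_in^{1/T}$ such zones. Thus
$$|Z|\le n^{1/T}+\sum_iB_in^{2/T}\le n^{3/T}$$
for large $n$, a contradiction. ■

Let $o$ be a facility on level $l$. We call a demand point *$i$-compatible* with $o$ if its challenges satisfy the following conditions. Here $(u,(d_j))$ is its challenge for the test under consideration, and $(g_j)$ are the sketches of $o$ for that test.

- (C1) For each test $w$ with $b_w>l$, the challenge equals the one held by $o$.
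- (C2) For each test $w\ni l$ of round at least $i$, there is a pattern $\sigma$ with $d_j=\mathrm{dig}_{u,\sigma}(g_j)$ for all players $j>l$ of $w$.
- (C3) For each test $w\ni l$ of round less than $i$, there is a set of at most three coordinates outside which $d_j$ agrees with the tag of $g_j$, for all players $j>l$ of $w$.

In the situation of Lemma 4, let $o_s$ be the open facility of level $l_s$ on the path of $k$. For $s\ge1$, let $j_s$ be the midpoint of the smallest dyadic interval containing $l_{s-1}$ and $l_s$. Then $l_{s-1}<j_s\le l_s$, so the $j_s$ are distinct. They are players of $w$, because $l_{s-1}$ and $l_s$ lie in different parts. Let $a_s$ be the share that $o_s$ holds for $(w,j_s)$.

**Lemma 5** *a) The demand point $k$ is $i$-compatible with each of $o_0,\dots,o_{R_i}$.*

*b) Let $(u,(d_j))$ be the challenge of $k$ for $w$. There is a pattern $\sigma$ such that, for every $s\ge1$, $d_{j_s}$ is the image under $\mathrm{dig}_{u,\sigma}$ of a sketch of $a_s$.*

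**Proof.** An item cannot change while the walk stays on levels that hold it. Let $v$ be the first facility of the final part. It lies on level 0, so it holds all challenges and all sketches.

a) Write $l=l_s$. Until it visits $o_s$, the walk stays at levels at most $l$. This gives (C1). Since $l>p_1$, the visit occurs in the final part. Hence $o_s$ and $v$ hold the same sketches for all players $j>l$.

Consider a test $w'\ni l$ of round at least $i$. It lies in the $i$-zone of $l$, so $b_{w'}>p_1$. No excursion changes its challenge. The challenge of $k$ therefore fits the sketches of $v$, which gives (C2).

Now consider any test $w'\ni l$. We have $2p_2<l<b_{w'}+|w'|\le2b_{w'}$. So at most one excursion reaches level $b_{w'}$, and only that excursion can change the challenge. If there is none, (C3) follows from Lemma 2c.

If there is one, it stays below level $l$, so the sketches of the players $j>l$ are constant along it. The old challenge fits the sketches of its first facility. The new challenge fits the sketches of its last facility, and also those of $v$. Three applications of Lemma 2c give (C3).

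b) As shown above, the challenge of $k$ for $w$ fits the sketches of $v$. Let $\sigma$ be a pattern that shows this. Consider the facility from which the walk steps from level $l_{s-1}$ to the next level. It holds the same sketch for $(w,j_s)$ as $v$. It also holds a share for $(w,j_s)$, and the sketch is a sketch of that share. From there until $o_s$, the walk stays within $[l_{s-1},l_s]\subseteq I_{j_s}$. Hence that share is $a_s$. ■

**Lemma 6** *If $\varphi$ is far and all the test systems satisfy Lemma 1b, then every solution costs at least $(3n-2n^{3/T}-5)|D|$.*

**Proof.** Choose a demand point uniformly at random. All its questions and all its elements $d_j$ are independent and uniform.

Fix a round $i$ and a facility $o$ on level $l$. For a given question, (C2) leaves at most $P$ values for the tuple $(d_j)_{j>l}$ of a test. For a test of round $i'<i$, (C3) leaves at most $t_{i'}^3q_{i'}^{3B_{i'}}\le P^{12B_{i'}e_{i'}}$ values. By (1),
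$$\Pr(i\text{-compatible with }o)\le\frac{P^{T\lambda}}{\mu_l}\prod_{i'<i}P^{12\lambda B_{i'}e_{i'}}=\frac{P^{e_i-2}}{\mu_l}.\tag{2}$$
For a test $w\ni l$ of round $i$, this bound still holds after conditioning on its question and on its elements $d_j$ with $j\le l$.

For each short demand point, fix $w$ and $l_0,\dots,l_{R_i}$ as in Lemma 4, and $\sigma$ as in Lemma 5b. We charge the demand point to one open facility.

*Case 1: all the shares $a_s$ accept $(u,\sigma)$.* We charge $o_0$. The facility $o_0$, the test and the levels determine $o_1,\dots,o_{R_i}$, and hence the shares. By Lemma 1b, $u$ lies in a set of density at most $2P^{-e_i}$ determined by these data.

*Case 2: some share $a_s$ rejects $(u,\sigma)$.* We charge $o_s$. By Lemma 2b and a union over the patterns, $d_{j_s}$ lies in a set of density at most $P/q_i=P^{-e_i}$. This set is determined by $o_s$, the test, the levels and $u$. Since $j_s\le l_s$, the conditional form of (2) applies.

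Consequently, for a fixed test and a fixed set of levels, an open facility on level $l$ is charged by at most a fraction $2P^{-2}/\mu_l$ of the demand points. There are at most $Tn2^n$ choices of a test and a set of levels. Let $W$ be the sum of $1/\mu_l$ over all open facilities, where $l$ is the level of the facility. The fraction of short demand points is at most $2Tn2^nP^{-2}W\le W/P$.

If $W\ge3\gamma n^2$, the opening cost is at least $3n|D|$. Otherwise, at most a fraction $1/(3n)$ of the demand points are short. The transportation cost is then at least
$$\left(1-\tfrac1{3n}\right)(3n-2n^{3/T}-4)|D|\ge(3n-2n^{3/T}-5)|D|.\qquad ■$$

**Theorem 7** *Assume randomized Gap-ETH. For every $0<\varepsilon<1$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and all $\gamma\ge1$. No randomized algorithm with running time $O(N^{\log_2 n})$ is a $(\gamma,\,3-n^{-1+\varepsilon})$-approximation for the metric MFLP with $n$ levels. In particular, none is a $(3-n^{-1+\varepsilon})$-approximation.*

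**Proof.** Suppose that such an algorithm exists for $n'$ levels, and let $n$ be the power of two with $n\le n'<2n$. We can add levels by placing free copies of the top facilities at the same locations. This gives a $(\gamma,\,3-\frac12n^{-1+\varepsilon})$-approximation on $n$ levels with running time $O_n(N^{\lambda+1})$.

Apply it to our instance. If $\varphi$ is satisfiable, Lemma 3b bounds the expected cost by
$$(3n+1-\tfrac12n^\varepsilon)|D|\le(3n-2n^{3/T}-6)|D|$$
for large $n$. By Markov's inequality, $O(n)$ runs find, with probability at least $9/10$, a solution cheaper than the bound of Lemma 6. If $\varphi$ is far, then with probability tending to 1 no such solution exists.

By Lemma 3a, the total time is $2^{O(M/\lambda)}$, where the hidden constant depends on neither $n$ nor $\gamma$. For large $n$ this contradicts Gap-ETH. ■

## 4 An approximation algorithm for MFLP with guarantee below 3

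We return to the levels $1,\dots,n$. Fix positive integers $r$ and $m$ such that
$$L=r(2^m+1)\quad\text{satisfies}\quad L^2(m+1)\le n.\tag{3}$$
Let $F^*$ and $C^*$ be the opening and transportation costs of an optimal solution, and put $C_{OPT}=F^*+C^*$. As before, we may assume that its paths form a forest.

We use the following result of [9, Lemmas 5 and 6 and Theorem 7]. Suppose that an optimal solution of the LP-relaxation in [9] has opening cost $F'$ and transportation cost $C'$. It can be rounded in polynomial time to a solution with expected opening cost at most $F'$ and expected transportation cost at most $2F'+3C'$. Derandomization gives a solution of total cost at most $3(F'+C')$.

Our algorithm improves such a solution by offering additional paths. A *path forest* is a rooted forest in which each node $u$ carries a set of facilities, of total cost $f(u)$, and a weight $\omega_u>0$. For each leaf $p$, the nodes from $p$ to its root must together carry one facility of each level, and must satisfy $\sum_u1/\omega_u\le2$. We write $c_{kp}$ for the transportation cost of $k$ along the path that these facilities form.

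Let $\mathrm{val}(\mathcal T)$ be the minimum, over all assignments $k\mapsto p(k)$ to leaves of a path forest $\mathcal T$, of
$$\sum_{u\text{ used}}\omega_uf(u)+\frac13\sum_{k\in D}c_{kp(k)}.$$
A node is used if it is one of the leaves $p(k)$ or an ancestor of one.

**Lemma 8** *Given a path forest $\mathcal T$ and a solution with opening cost $F_0$ and transportation cost $C_0$, one can find in polynomial time a solution of expected cost at most $F_0+\frac23C_0+\mathrm{val}(\mathcal T)$.*

**Proof.** Let $b_k$ be the present transportation cost of $k$, and put $s_{kp}=\max(b_k-c_{kp},0)$. Maximize
$$\frac13\sum_{k,p}s_{kp}x_{kp}-\sum_u\omega_uf(u)y_u$$
over $x,y\ge0$, subject to $\sum_px_{kp}\le1$ and $\sum_{p\text{ at or below }u}x_{kp}\le y_u$ for all $k$ and $u$. The optimum is at least $C_0/3-\mathrm{val}(\mathcal T)$.

Add a common parent of all roots, which is always selected and has $\pi=1$. For a node $u$ with parent $u'$, put $\pi_u=\min(\pi_{u'},\omega_uy_u)$. If $u'$ is selected, select $u$ independently with probability $\pi_u/\pi_{u'}$. Opening the facilities of the selected nodes costs at most $\sum_u\omega_uf(u)y_u$ in expectation.

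Fix $k$ and a set $S$ of leaves with $x_{kp}>0$. Let $\xi=\sum_{p\in S}x_{kp}$, and let $\xi_u$ be the part of this sum at or below $u$. Let $Y$ be the sum of $x_{kp}/\pi_p$ over the selected $p\in S$. Then $E(Y)=\xi$. Grouping pairs of leaves by their lowest common ancestor gives
$$E(Y^2)=\xi^2+\sum_{u:\,\xi_u>0}\xi_u^2\Big(\frac1{\pi_u}-\frac1{\pi_{u'}}\Big)\le\xi^2+\sum_u\frac{\xi_u}{\omega_u}\le3\xi.$$
Here the sums range over the original nodes, and a nonzero term has $\pi_u=\omega_uy_u\ge\omega_u\xi_u$. By the Cauchy–Schwarz inequality, some leaf of $S$ is selected with probability at least $\xi/3$.

Apply this to the leaves with $s_{kp}>s$ and integrate over $s\ge 0$. By moving to its best selected leaf when that is cheaper, $k$ saves at least $\frac13\sum_ps_{kp}x_{kp}$ in expectation. The claim follows. ■

**Lemma 9** *Let $0<\theta<1/10$ depend only on $n$. In time $h(n)N^{O(r)}$ one can construct path forests $\mathcal T_0,\mathcal T_1,\dots,\mathcal T_{n+L-1}$ such that:*

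*a) $\mathrm{val}(\mathcal T_0)\le\frac12F^*+C^*+O(\theta)C_{OPT}$.*

*b) The average of $\mathrm{val}(\mathcal T_z)$ over $z\ge1$ is at most $3F^*+\big(1-\frac{rm}{6n}\big)C^*+O(\theta)C_{OPT}$.*

**Proof.** Add $L$ levels of free copies of $V_1$ below level 1, and $L$ levels of free copies of $V_n$ above level $n$. Extend the optimal forest through the copies by edges of length 0. The copies can be dropped from any path without increasing its cost. From now on, $N$ includes them.

Compute $\hat C$ with $C_{OPT}\le\hat C\le3C_{OPT}$; we may assume $\hat C>0$. Round each cost and distance up to a number of the form $(1+\theta)^j\theta\hat C/N^2$ with $j\ge0$. The *type* of a path through consecutive levels records these levels, its rounded opening costs and its rounded edge lengths.

We only need types with entries at most $8\hat C$. Their number is $\Theta\le h(n)(\log N)^{6n}$. For each type and each pair of endpoints, a reachability computation finds a path of that type if one exists. Fix one such path and call it *canonical*. Replacing subpaths by paths of the same type increases the length of a path by at most a factor $1+\theta$ and an additive $\theta\hat C/N$.

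a) Let $\mathcal T_0$ have one isolated node of weight $1/2$ for each canonical path through all levels. In each tree of the optimal forest, take the shortest path from the lowest level to the root. A demand point can follow its own path to the root, go down the chosen path, and go up again. By the triangle inequality, the chosen path costs it at most three times its optimal cost. Passing to canonical paths gives the bound.

b) For a type $\tau$ and a facility $a$, let $\Delta(\tau,a)$ be the set of first facilities of paths of type $\tau$ that end in $a$. Put $Q=N^{2/m}$.

For each facility $a$ and level $s$, compute a set $H(a,s)\subseteq V_s$ that meets every nonempty $\Delta(\tau',a')\subseteq V_s$ for which some $\tau$ satisfies
$$\Delta(\tau',a')\subseteq\Delta(\tau,a),\qquad|\Delta(\tau,a)|\le Q\,|\Delta(\tau',a')|.$$
The greedy hitting set algorithm, run separately for each $\tau$, gives $|H(a,s)|\le\Theta\,(Q\ln(N\Theta)+1)$.

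For a facility $v$ of the optimal forest, let $v_t$ be its ancestor $2^t-1$ levels higher. Put $\Delta_t(v)=\Delta(\tau,v_t)$, where $\tau$ is the type of the forest path from $v$ to $v_t$. These sets increase with $t$, and $\Delta_0(v)=\{v\}$. Call $v$ *$t$-cheap* if $|\Delta_t(v)|\le Q|\Delta_{t-1}(v)|$. Since $|\Delta_m(v)|\le N$, every $v$ on an original level is $t$-cheap for at least half of the values $t\in\{1,\dots,m\}$.

Fix $z\ge1$. The *window* consists of the levels $z-L+1,\dots,z$. Put $z_g=z-g(2^m+1)$. In the optimal forest, mark:

- all facilities on the lowest level;
- all facilities on the levels $z_g+1$, for $0\le g\le r$;
- the $t$-cheap facilities on level $z_g+1-2^t$, for $0\le g<r$ and $1\le t\le m$. We call these levels *optional*.

Cut all edges that enter a marked facility from below, including those from demand points. Each optimal path falls into *segments*, each leading from a marked facility to the top of its component.

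For every component and every level on which it has marked facilities, choose a shortest segment starting on that level, and call it a *trunk*. Suppose that a trunk starts at $v$ on the optional level $s=z_g+1-2^t$. It reaches $v_{t-1}$, because the next marked level is higher. Since $v$ is $t$-cheap, we can replace the portion from $v$ to $v_{t-1}$ by a path of the same type that starts in $H(v_t,s)$ and ends in $v_{t-1}$. Note that $v_t$ lies on level $z_g$.

Route each demand point through the trunks that correspond to its segments. It could follow its optimal path and, at the end of each segment, go down the trunk and up again. Hence, up to the rounding error, its new cost is at most three times its optimal cost, minus twice the length of its cut edges.

The first edge is always cut. Every other edge of positive length is cut for at least $rm/2$ values of $z$, out of at most $2n$. The average transportation cost is therefore at most
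$$\Big(3-\frac{rm}{2n}\Big)C^*+O(\theta)C_{OPT}.\tag{4}$$

Each trunk determines the next trunk, if there is one. Replace each trunk, together with the edge to the start of the next one, by the canonical path with the same endpoints and type. This preserves (4). Every resulting full path is determined by:

- its type;
- its first and last facility, and its facilities on the $r+1$ levels $z_g+1$;
- for each $g<r$, an auxiliary facility $a_g$ on level $z_g$, namely the one on the optimal path;
- for each optional level $s=z_g+1-2^t$, an element of $H(a_g,s)$ or the information that no trunk starts there.

Since $Q^{rm}=N^{2r}$, there are at most $N^{4r+3}\cdot h(n)(\log N)^{h(n)}$ such descriptions. This is of the form $h(n)N^{O(r)}$, and we enumerate them all.

Let $\mathcal T_z$ be the forest of suffixes of the enumerated paths. Its roots are the suffixes starting on level $z+1$, its inner nodes are those starting in the window, and its leaves are the full paths. A node carries the facilities that it adds to its parent. Roots and leaves have weight $3/2$, and inner nodes have weight $3L/2$. Thus $\sum1/\omega_u=2$ from each leaf to its root.

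A component outside the window has one trunk, and a component inside it has at most $m+1$. Each trunk costs at most the rounded opening cost of its component. Each level lies in the window for at most a fraction $L/n$ of the values of $z$. By (3), the average weighted cost of the nodes used is at most
$$\frac32\Big(1+\frac{L^2(m+1)}n\Big)\big(F^*+O(\theta)C_{OPT}\big)\le3F^*+O(\theta)C_{OPT}.$$
Together with (4), this proves b). ■

**Approximation algorithm**

- Compute a solution $S_1$ with the 3-approximation algorithm of [9].
- Multiply the opening costs by $12/11$, solve the LP-relaxation of [9] and round it randomly. Restore the original costs.
- With probability $99/100$ choose $\mathcal T_0$. Otherwise choose $\mathcal T_z$ for a uniformly random $z\ge1$.
- Apply Lemma 8 to the rounded solution and the chosen forest, obtaining $S_2$.
- Return the cheaper of $S_1$ and $S_2$.

**Theorem 10** *If $r$ and $m$ satisfy (3), the algorithm runs in time $h(n)N^{O(r)}$ and has expected cost at most*
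$$\Big(3-\frac{rm}{2000\,n}\Big)C_{OPT},$$
*provided $\theta$ is a sufficiently small constant multiple of $1/n$.*

**Proof.** Let $F'$ and $C'$ be the unscaled opening cost and the transportation cost of the fractional solution in the second step. Its optimality gives $\frac{12}{11}F'+C'\le\frac{12}{11}F^*+C^*$. It is also feasible for the unscaled program, so $S_1$ costs at most $3F'+3C'$.

The rounded solution has expected opening cost at most $F'$ and expected transportation cost at most $\frac{24}{11}F'+3C'$. By Lemmas 8 and 9, the expected cost of $S_2$ is at most
$$\frac{27}{11}F'+2C'+0.525F^*+\Big(1-\frac{rm}{600n}\Big)C^*+O(\theta)C_{OPT}.$$
In the sum of the two bounds, the terms in $F'$ and $C'$ add up to $5(\frac{12}{11}F'+C')$. The cheaper solution therefore has expected cost at most
$$2.99F^*+\Big(3-\frac{rm}{1200n}\Big)C^*+O(\theta)C_{OPT}.$$
Since $1\le rm\le n$, the claim follows. ■

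For large $n$, the choice $r=1$, $m=\lfloor\frac13\log_2n\rfloor$ gives the guarantee $3-\Omega(\log n/n)$ in time $h(n)N^{O(1)}$. The choice $m=1$, $r=\lfloor\sqrt{n/18}\rfloor$ gives $3-\Omega(1/\sqrt n)$ in time $h(n)N^{O(\sqrt n)}$.

## 5 Conclusions

Under randomized Gap-ETH, Theorems 7 and 10 show that the best guarantee for the metric MFLP in time $h(n)N^{O(1)}$ is $3-n^{-1+o(1)}$. Under the same hypothesis, no algorithm as efficient as that of Gabor and van Ommeren can match, for large $n$, the guarantees available with a growing exponent.

Several questions remain. We do not know whether the improvement $\log n/n$ is optimal up to a constant factor, or whether it can be reached in time polynomial in $n$ as well. The best guarantee for an unrestricted exponent is also left open. Finally, Gap-ETH enters only through the projection game in Lemma 1, and it would be interesting to start from a weaker hypothesis.
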